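# Edge Recovery by Transformed Independent Noise Tests under Measurement Error: Two Parents Are Easy, Three Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

When each variable of a linear non-Gaussian acyclic model is measured once and with error, the Transformed Independent Noise (TIN) condition of Dai, Spirtes and Zhang gives information on the causal order from one test per variable. We ask whether sparsity lets TIN also settle the edges with few and small tests, as it does for conditional independence. The answer changes between in-degree two and three. Consider DAGs on $n$ vertices with a common ancestor relation. At in-degree two, graphs that TIN can distinguish at all are distinguished by a test on at most eight variables. At in-degree three, an edge may be visible only to tests on $\Omega(n)$ variables, and deciding TIN equivalence is coNP-complete. At in-degree four, learning the equivalence class takes $2^{\Theta(n)}$ tests, even with adaptivity and randomization. The lower bounds hold with bounded out-degree. In contrast, when the noises are skewed, one rank of third-order cumulants decides each edge.

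## 1 Introduction

Constraint-based causal discovery is practical largely because sparse graphs admit small tests. In a directed acyclic graph (DAG), two non-adjacent variables are separated by the parents of one of them. The PC algorithm [1] therefore needs polynomially many conditional independence tests when degrees are bounded. A polynomial bound survives hidden confounding and selection bias, provided the graph over the observed variables is sparse [2].

Measurement error destroys most of these independences. We study the model

$$\tilde X=A\tilde X+\tilde E,\qquad X=\tilde X+E,\tag{1}$$

where only $X$ is observed, all noise terms are independent and non-Gaussian, and $A_{ji}\ne0$ exactly when $i\to j$ is an edge of a DAG $G$. Dai, Spirtes and Zhang [3] introduced the TIN condition for this model. They gave it a graphical criterion and used it to order groups of variables. They also observed that TIN sees some edges and misses others, and proposed characterizing and learning the resulting equivalence class [3, Appendix F.2].

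This raises a prior question: *is TIN local on sparse graphs?* To our knowledge it has not been studied. Other identifiability results for (1) start from the mixing matrix, usually obtained by overcomplete independent component analysis [4, 5]. The recent characterization of distributional equivalence [6] uses ranks of arbitrary submatrices of that matrix, while TIN reveals only some of them. With two measurements per variable, polynomially many independence tests recover $G$ [3, Appendix B]. The closest hardness results concern other constraints. Markov equivalence is coNP-complete for graphical models of stochastic processes [7], even sparse ones [8], and the number of conditional independence tests needed for a DAG can be exponential in a clique size [9].

We make four contributions. **1)** We characterize the tests that see a given edge (§3). **2)** We show that, given the ancestor relation, TIN is local at in-degree two, while at in-degree three it is non-local and its equivalence problem is coNP-complete (§4.1, §4.2). **3)** We prove an unconditional exponential lower bound on the number of tests at in-degree four (§4.3). **4)** We show that third-order cumulants avoid these obstacles (§5). Proofs are in Appendix A.

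## 2 Motivation: Sparsity and the Size of a Test

Let $V$ be the vertex set, $n=|V|$, and $B=(I-A)^{-1}$. Every vertex counts as its own ancestor and descendant. Weights are assumed *generic*: they are nonzero, and every submatrix of $B$ has the largest rank that $G$ allows. Almost all weights are generic.

**Definition 1 (TIN test [3]).** A *test* is a pair $(Z,Y)$ of disjoint subsets of $V$. Its value is
$$\operatorname{TIN}(Z,Y)=|Y|-\dim\{\omega\in\mathbb R^Y:\ \omega^\top X_Y\text{ is independent of }X_Z\}.$$

By [3, Theorems 1–3] and Menger's theorem,

$$\operatorname{TIN}(Z,Y)=\operatorname{rank}B_{Y,\operatorname{Anc}(Z)}=\text{the maximum number of vertex-disjoint directed paths from }\operatorname{Anc}(Z)\text{ to }Y,\tag{2}$$

where a single vertex counts as a path. We write $\operatorname{TIN}_G$ for this function of the graph. Overlapping sets would add nothing: the measurement error of a shared variable cannot be cancelled, so the value would be $|Z\cap Y|+\operatorname{TIN}(Z,Y\setminus Z)$.

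**Definition 2 (TIN equivalence).** A test *separates* two DAGs on $V$ if it has different values on them. They are *TIN-equivalent* if no test separates them.

The definition in [3] also compares which coordinates $\omega_y$ are forced to vanish. This gives the same relation, since $\omega_y$ is forced to vanish exactly when deleting $y$ from $Y$ lowers the rank in (2).

Two observations suggest that TIN should behave like conditional independence. The first concerns ancestry. A leaf with one parent cannot be told from that parent [3], but once the leaves are specified, ancestry is cheap.

**Proposition 1 (Ancestors).** *Given the set of leaves, at most $n^2$ tests determine the ancestor relation.*

The second concerns edges. Call $i\to j$ a *shortcut* if there is also a path $i\to p\to j$.

**Proposition 2 (Edges other than shortcuts).** *Let $G$ have in-degree at most $\Delta$, and let $e$ be an edge that is not a shortcut. Then a test with $|Z|\le|Y|\le\Delta$ separates $G$ from $G-e$.*

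Shortcuts behave differently.

**Example 1 (Shortcuts in a chain [3]).** Adding either $2\to4$ or $3\to5$ to the chain $1\to\cdots\to5$ changes no TIN value. Adding both raises $\operatorname{TIN}(\{3\},\{4,5\})$ from 1 to 2.

**Example 2 (A ladder).** For $L\ge2$, take a path $r_1\to\cdots\to r_L$, a root $c$, and vertices $z_1,\dots,z_{L-1}$ with
$$c\to z_k,\qquad z_k\to r_k,\qquad z_k\to r_{k+1}.$$
Let $Z=\{z_1,\dots,z_{L-1}\}$ and $Y=\{r_1,\dots,r_L\}$. Every path from $\operatorname{Anc}(Z)$ to $Y$ meets $Z$, and the test has value $L-1$. Adding $c\to r_1$ raises it to $L$. We will see that no other test detects this edge, apart from the one that also puts $c$ in $Z$.

Thus an edge in a graph of in-degree three may be detectable only by testing essentially all variables at once.

## 3 Witnesses of a Visible Edge

### 3.1 Notations

We write $\operatorname{pa}(v)$ for the parents of $v$ and $e_v$ for a standard basis vector. For a test $(Z,Y)$, put $Q=\operatorname{Anc}(Z)$. We record three consequences of (2).

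**Lemma 1 (Basic properties).**

- **(a)** *Adding edges never lowers a TIN value.*
- **(b)** *For fixed $Q$ and $Y$, the value depends only on the edges $u\to v$ with $u\notin Y$ and $v\notin Q$.*
- **(c)** *If $(Z,Y)$ separates two DAGs, so does $(Z_0,Y)$ for some $Z_0\subseteq Z$ with $|Z_0|\le|Y|$.*

### 3.2 Characterization of Separating Tests

The next lemma is a linear-algebraic analogue of the Dulmage–Mendelsohn description of edges that enlarge a maximum matching [10].

**Lemma 2 (Witness).** *Let $H$ and $H^+=H+(i\to j)$ be DAGs, and let $(Z,Y)$ be a test with the same set $Q$ in both. Choose generic weights on $H^+$ whose restriction $A$ to $H$ is also generic. The test separates $H$ from $H^+$ if and only if there are $\lambda,x\in\mathbb R^V$ with*

$$\begin{aligned}&\lambda_j\ne0,&&\lambda_Q=0,&&\operatorname{supp}\big((I-A)^\top\lambda\big)\subseteq Y,\\&x_i\ne0,&&x_Y=0,&&\operatorname{supp}\big((I-A)x\big)\subseteq Q.\end{aligned}\tag{3}$$

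*For any such pair, if $\lambda_v\neq0$ then $x$ vanishes on $v$ and on its parents in $H$.*

We call $(\lambda,x)$ a *witness*, and put $R=\operatorname{supp}\lambda$ and $C=\operatorname{supp}x$. The vector $\lambda$ lists the latent noise coefficients of a combination of $X_Y$ that is independent of $X_Z$. The vector $x$ is the effect of a shift in the noises of $Q$ that leaves $Y$ unchanged.

### 3.3 Graphical Rules for Witnesses

**Lemma 3 (Propagation).** *A witness obeys the following rules in $H$.*

- **(Exclusion)** *No descendant of a vertex of $R$ is in $Q$. No vertex of $R$, and no parent of one, is in $C$.*
- **(Boundary)** *If $v\in Q$ has no child in $Q$, then $v\in Z$, and $v$ does not have exactly one child in $R$.*
- **(Funnel)** *If $v$ has only one child and that child is in $R$, then $v\notin Q$, and $v$ does not have exactly one parent in $C$.*
- **(Link)** *Suppose $v$ has only one parent and that parent is in $C$. If $v$ has a child in $R$ and no child in $Q$, then $v\in Z$, and $v$ has at least two children in $R$.*

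Links force $R$ to grow and funnels force $C$ to grow. Alternating them can force a witness across an entire graph of bounded degree.

**Example 3 (Revisiting the ladder).** A witness for $c\to r_1$ has $c\in C$ and $r_1\in R$, so no $r_k$ is in $Q$. The link rule at $z_1,z_2,\dots$ puts every $z_k$ in $Z$. Also $c\notin Y$, since $x_c\neq0$. Any proper subset of $\{r_1,\dots,r_L\}$ already has distinct parents among the $z_k$, so its value cannot increase. Hence $Y=\{r_1,\dots,r_L\}$.

## 4 Complexity of Edge Recovery in Measurement Error Models

### 4.1 In-Degree Two: Small Tests Suffice

**Theorem 1 (Locality).** *Let $G$ and $G'$ have in-degree at most two and the same ancestor relation. If they are not TIN-equivalent, then a test with $|Z|\le|Y|\le4$ separates them.*

Together with Proposition 1, this handles DAGs of in-degree at most two with a given set of leaves. Among these, $O(n^8)$ tests determine the equivalence class, and equivalence is decidable in polynomial time. No bound on the out-degree is needed.

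### 4.2 In-Degree Three: Equivalence Is coNP-Complete

**Theorem 2 (Hardness).** *Deciding whether two DAGs are TIN-equivalent is coNP-complete. This holds even for pairs that differ in one edge, have the same ancestor relation, and have in-degree at most three and out-degree at most seven. Infinitely many such pairs are inequivalent, yet are separated only by tests with $|Z|,|Y|=\Omega(n)$.*

Markov equivalence has a polynomial-time graphical criterion, and equivalent DAGs are joined by short sequences of covered edge reversals [11]. TIN equivalence has no analogue of the first unless P = NP. It has no analogue of the second, meaning polynomially many efficiently checkable equivalence-preserving moves, unless NP = coNP.

**Corollary 1 (Learning).** *Unless P = NP, no deterministic polynomial-time algorithm with a TIN oracle always outputs a DAG equivalent to the true one. This holds with the degree bounds of Theorem 2 and with the ancestor relation given.*

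### 4.3 In-Degree Four: Exponentially Many Tests

With one more parent, unlimited computation no longer helps.

**Theorem 3 (Number of tests).** *For every $m\ge1$ there are $2^m$ pairwise TIN-inequivalent DAGs on $n=11m$ vertices, with a common ancestor relation, in-degree at most four and out-degree at most six, that have the following property. If the true graph is drawn uniformly from this family, any adaptive randomized algorithm making at most $q$ tests outputs an equivalent DAG with probability at most $(q+1)/2^m$.*

There are only $3^n$ tests, so the worst-case number needed is $2^{\Theta(n)}$. The family works like a combination lock. At each of $m$ vertices, one of two candidate parents is present, and a test is uninformative unless it guesses all $m$ choices correctly.

## 5 Recovering Edges from Third-Order Cumulants

Without measurement error, edges are easy to find because a variable may appear in both $Z$ and $Y$. Let $P$ be the set of proper ancestors of $j$, and let $i\in P$. The matrix $B_{P,P}$ is invertible and $B_{j,P}=A_{j,P}B_{P,P}$. Hence

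$$i\to j\text{ is an edge}\iff\operatorname{rank}B_{(P\cup\{j\})\setminus\{i\},\,P}=|P|.\tag{4}$$

Such overlapping ranks can be recovered from contaminated data. We use the classical fact that mixed cumulants ignore independent measurement errors [12]. Related rank conditions for other linear non-Gaussian models appear in [13, 14].

Let $\Theta_{Z;Y}$ have a row for each pair $(z,w)$ with $z\in Z$ and $w\in V\setminus\{z\}$, a column for each $y\in Y$, and entries $\operatorname{cum}(X_z,X_w,X_y)$.

**Proposition 3 (Removing disjointness).** *Suppose third moments are finite and every $\tilde E_v$ has a nonzero third cumulant. If $Z$ contains no leaf, then for every $Y$, possibly overlapping $Z$,*
$$\operatorname{null}(\Theta_{Z;Y})=\operatorname{null}\big(B_{Y,\operatorname{Anc}(Z)}^\top\big).$$

Given the ancestor relation, taking $Z=P$ in (4) therefore recovers every edge of any DAG from at most $\binom n2$ ranks. In particular, with skewed noises the graphs of Theorem 3 are easy to distinguish from their population moments.

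## 6 Conclusion and Discussions

Given the ancestor relation, TIN is local at in-degree two and at no larger in-degree. Beyond that threshold its equivalence classes are hard to recognize and to learn, even when all degrees are bounded.

Three questions remain. **1)** We do not know whether polynomially many tests suffice at in-degree three when computation is unlimited. **2)** Our positive results do not compare graphs with different sets of leaves. **3)** Our lower bounds concern the integer that TIN returns. They do not cover methods that reuse the estimated coefficients $\omega$, and we have not compared such methods with Proposition 3 on finite samples.

## Appendix A: Proofs of Main Results

### A.1 Proofs of Lemmas 1–3

**Lemma 1.** Part (a) is immediate from (2). For (b), trim each path to start at its last vertex in $Q$, and then to end at its first vertex in $Y$. For (c), take a maximum path family in the graph with the larger value. For each path, keep one element of $Z$ that descends from its starting vertex. The larger value is preserved, and the smaller one cannot grow. ∎

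**Lemma 2.** Let $F=B_{Y,Q}$, and extend vectors on $Y$ or $Q$ by zero. A vector $\omega$ is a left null vector of $F$ exactly when $\lambda=B^\top\omega$ vanishes on $Q$. A vector $\alpha$ is a right null vector exactly when $x=B\alpha$ vanishes on $Y$. So, apart from $\lambda_j\neq0$ and $x_i\neq0$, the conditions (3) describe the null vectors of $F$.

Let $u\to v$ be an edge of $H^+$. Acyclicity gives $B_{uv}=0$, so adding $t\ne0$ to $A_{vu}$ changes $B$ by exactly $t\,Be_ve_u^\top B$. A rank-one update raises the rank of $F$ if and only if its column lies outside the column space of $F$ and its row lies outside the row space. Here that means $\lambda_vx_u\ne0$ for some pair of null vectors.

Taking $(u,v)=(i,j)$ proves the equivalence. For an edge of $H$ the rank cannot rise, by genericity, so $\lambda_vx_u=0$. Thus $\lambda_v\ne0$ forces $x$ to vanish on $\operatorname{pa}(v)$. It also forces $v\notin Q$, whence $x_v=\sum_uA_{vu}x_u=0$. ∎

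**Lemma 3.** Exclusion follows from Lemma 2, since $Q$ is closed under taking ancestors and is disjoint from $R$.

For the boundary rule, a vertex of $\operatorname{Anc}(Z)$ with no child in that set belongs to $Z$. It is therefore outside $Y$, and $\sum_wA_{wv}\lambda_w=\lambda_v=0$. This sum cannot have exactly one nonzero term.

For the funnel rule, the child is outside $Q$, so the boundary rule gives $v\notin Q$. Then $\sum_uA_{vu}x_u=x_v=0$.

For the link rule, exclusion gives $x_v=0$, so $((I-A)x)_v\neq0$ and $v\in Q$. Now apply the boundary rule. ∎

### A.2 Proof of Theorem 1

Call a test *small* if $|Y|\le4$. By Lemma 1(c), it suffices to find a small separating test. Suppose that $G$ and $G'$ are inequivalent but agree on all small tests. Choose such a pair with as few vertices as possible whose parent sets differ. Let $j$ be the last of these vertices in a common topological order.

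Call a parent of $v$ a *cover parent* if it is not an ancestor of another parent of $v$. The cover parents are the maximal proper ancestors of $v$, so they agree in $G$ and $G'$. A vertex with zero or two cover parents thus has the same parents in both graphs. Hence $j$ has exactly one cover parent $p$, and
$$\operatorname{pa}_G(j)=\{p,s\},\qquad\operatorname{pa}_{G'}(j)=\{p,s'\},\qquad s\ne s'.$$
Each of $s,s'$ is either a proper ancestor of $p$ or the symbol $\bot$, which denotes an absent parent and is dropped from vertex sets. In particular, $p$ is not a root.

**Step 1: some $K\in\{G,G'\}$ has $\operatorname{pa}_K(p)=\{s,s'\}$.**

Let $Z\ne\varnothing$ be the set of cover parents of $p$, so that $Q=\operatorname{Anc}(p)\setminus\{p\}$. For $v\in Q\setminus Z$ or $v=\bot$, put $Y_v=\{v,p,j\}$. Call $Y_v$ *full* if $\operatorname{TIN}(Z,Y_v)=|Y_v|$. By Lemma 1(b), this means that $p$ and $j$ have distinct parents in $Q\setminus\{v\}$. So $Y_v$ is full in $G$ exactly when
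$$s\ne\bot,\qquad s\neq v,\qquad\operatorname{pa}_G(p)\not\subseteq\{v,s\},$$
and likewise in $G'$ with $s'$.

If $s,s'\in Z$, we are done. Otherwise, exchanging the graphs if necessary, assume $s\notin Z$ and $s'\ne\bot$. The set $Y_s$ is not full in $G$, hence not in $G'$, which gives $\operatorname{pa}_{G'}(p)\subseteq\{s,s'\}$. This parent set contains $Z$, so it contains $s'$.

If $s=\bot$, we are done. If not, $Y_\bot$ is full in $G$, since $p$ has a cover parent different from $s$. It is then full in $G'$, so $\operatorname{pa}_{G'}(p)\ne\{s'\}$. This proves Step 1.

Let $K[s]$ and $K[s']$ be $K$ with the parents of $j$ set to $\{p,s\}$ and $\{p,s'\}$. Both have in-degree at most two and the same ancestor relation as $G$.

**Step 2: $K[s]$ and $K[s']$ are TIN-equivalent.**

Suppose some test separates them. The conclusion of Step 1 is symmetric in $(G,s)$ and $(G',s')$, so we may assume that $H=K[s]$ has the smaller value. By Lemma 1(a), $s'\ne\bot$ and the test separates $H$ from $H^+=H+(s'\to j)$. Take a witness $(\lambda,x)$, and let $Q$ now refer to this test.

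We have $j\in R$ and $s'\in C$, while $p,s\notin C$. By Step 1, $p$ has exactly one parent in $C$. Thus $((I-A)x)_p\ne0$ and $p\in Q$. Let $N\supseteq Q$ be the set of non-descendants of $j$. There are two cases.

- If $p$ has a child in $N$, put $\lambda'=e_j$ and $Y'=\{s,p,j\}$.
- Otherwise the boundary rule gives $p$ a second child $t\in R$. It is a proper descendant of $j$, so its other parent $w$ is a descendant of $j$. Put $\lambda'=A_{tp}e_j-A_{jp}e_t$ and $Y'=\{s,j,w,t\}$.

In both cases, $(I-A)^\top\lambda'$ is supported on $Y'$, and $x$ vanishes on $Y'$ by exclusion. Put $Z'=N\setminus Y'$. This set contains $p$ or a child of $p$, so $\operatorname{Anc}(Z')=N$. Also $\lambda'_N=0$, and $(I-A)x$ is supported on $Q\subseteq N$. Hence $(\lambda',x)$ is a witness, and the small test $(Z',Y')$ separates $H$ from $H^+$.

By Lemma 1(b), this test depends only on edges that enter descendants of $j$ from outside $Y'$. By the choice of $j$, these edges agree in $H$ and $G$. They also agree in $H^+$ and $G'$, because $s$, if present, lies in $Y'$. So a small test separates $G$ from $G'$, a contradiction.

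**Conclusion.** If $K=G$, replace $G$ by $K[s']$. Otherwise replace $G'$ by $K[s]$. By Step 2 no TIN value changes, but fewer parent sets differ. This contradicts the choice of the pair. ∎

### A.3 Proof of Theorem 2

A separating test can be verified by maximum flow, so the problem is in coNP.

Satisfiability is NP-complete for formulas with at most three literals per clause and at most three occurrences per variable [15]. Given such a formula $\varphi$, append the clause $\xi\vee\neg\xi$ for each variable $\xi$. We encode truth values by parallel branches, a standard device [16].

**Construction.** A *rail* from $r$ to $r'$ *carrying* roots $h_1,\dots,h_l$ is a path $r\to g_1\to\cdots\to g_l\to r'$ through new vertices, together with the edges $h_a\to g_a$.

Make one stage for each clause, followed by one stage for each variable, for a total of $L$ stages. Create roots $c_1,\dots,c_{L+1}$, a root $d_o$ for each literal occurrence $o$, and vertices $r_1,\dots,r_{L+1}$, called *posts*. Stage $k$ has a rail from $r_k$ to $r_{k+1}$ carrying $c_k,c_{k+1}$. It also has one or two *branches*, which are nonempty lists of new posts.

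- A clause stage has one branch with one post. A rail from $r_k$ to this post carries $c_k$ and the roots $d_o$ of the occurrences in the clause.
- The stage of a variable $\xi$ has one branch for each of $\xi$ and $\neg\xi$. A branch has one post for each occurrence $o$ of its literal. A rail from $r_k$ to this post carries $d_o$ alone.

Finally, stage $k$ has *links*, which are new vertices whose only parent is $c_k$.

- The entry link has as children $r_k$ and the first post of each branch.
- The exit link has as children $r_{k+1}$ and the last post of each branch.
- Each pair of consecutive posts in a branch are the children of a link of their own.

Call this DAG $H$, and let $H^+=H+(c_1\to r_1)$. The new edge is a shortcut, so the ancestor relation is unchanged. Each post has at most two links and one rail vertex as parents, and $r_1$ has only one parent in $H$. Thus in-degrees are at most three. A stage has at most five branch posts and five links, so out-degrees are at most seven. Also $n=O(L)$.

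For a rail from $r$ to $r'$, suppose that $x_r=0$ and that $(I-A)x$ vanishes on $g_1,\dots,g_l$. Then

$$x_{g_l}=\beta_1x_{h_1}+\dots+\beta_lx_{h_l},\tag{5}$$

where each $\beta_a$ is a nonzero product of weights.

**A separating test gives a satisfying assignment.** Take a witness, so $r_1\in R$ and $c_1\in C$. All posts and rail vertices descend from $r_1$ and hence lie outside $Q$. By (5) and exclusion, a rail with both ends in $R$ cannot carry exactly one root in $C$.

Assume inductively that $r_k\in R$ and $c_k\in C$. The link rule puts the entry link in $Z$ and the first post of some branch in $R$. It also shows that each branch of the stage is either contained in $R$ or disjoint from it.

In a clause stage, the branch post is in $R$ and its rail carries $c_k$. Hence $d_o\in C$ for some occurrence $o$ in the clause.

In the stage of a variable $\xi$, if the branch of a literal is in $R$, then $d_o\notin C$ for every occurrence $o$ of that literal. The clause $\xi\vee\neg\xi$ has already been processed, so this cannot hold for both branches.

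In either case exactly one branch is in $R$. The exit link gives $r_{k+1}\in R$, and the rail to $r_{k+1}$ gives $c_{k+1}\in C$. This completes the induction.

Declare a literal false when its branch is in $R$. Each clause has an occurrence with $d_o\in C$, and its literal is true. So $\varphi$ is satisfiable. We have also shown that every separating test has $|Z|\ge L$. By Lemma 1(c), it has $|Y|\ge L$ as well.

**A satisfying assignment gives a separating test.** Select all the $r_k$, all clause posts, and the posts in the branches of false literals. Let $Z$ consist of all roots and links, so that $Q=Z$. Let $Y$ consist of the selected posts and their parents on rails.

The selected posts form a sequence in which consecutive members share a link, and every other link has no selected child. Starting from $\lambda_{r_1}=1$, we can therefore choose $\lambda$ supported on this sequence so that $\sum_wA_{wz}\lambda_w=0$ for every link $z$. This gives the first line of (3).

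Choose one true occurrence in each clause. Set $x=0$ on the links and on the roots of all other occurrences, and set $x_{c_1}=1$. Choose $x_{c_2},x_{c_3},\dots$ so that the right side of (5) vanishes on the rails to $r_2,r_3,\dots$. Choose the remaining $x_{d_o}$ so that it vanishes on the clause rails. It already vanishes on the rails to the posts of false literals. Extend $x$ outside $Q$ by $x_v=\sum_uA_{vu}x_u$. Induction over the stages gives $x_Y=0$, so the second line of (3) holds.

Thus $H$ and $H^+$ are TIN-equivalent exactly when $\varphi$ is unsatisfiable. Satisfiable formulas of growing size give the last assertion of the theorem. ∎

**Proof of Corollary 1.** Run the algorithm on $H$, answering its tests by maximum flow, and check whether any of them separates $H$ from $H^+$. If $\varphi$ is unsatisfiable, none does. If $\varphi$ is satisfiable, one must, since otherwise the algorithm would return the same DAG for two inequivalent graphs. This decides satisfiability in polynomial time. ∎

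### A.4 Proof of Theorem 3

**Construction.** Start with a directed path, the *spine*,
$$a_1\to r_1\to b_1\to a_2\to r_2\to b_2\to\cdots\to b_m.$$
Add roots $c_1,\dots,c_{m+1}$. For each $k\le m$, add:

- two roots $d_k^0,d_k^1$;
- links with the single parent $c_k$, one for each of the child sets $\{a_k,r_k\}$, $\{r_k,b_k\}$ and, if $k>1$, $\{b_{k-1},r_k\}$;
- a vertex $u_k$ with parents $c_k,c_{k+1}$ and the single child $b_k$;
- a vertex $v_k$ with parents $c_k,d_k^0,d_k^1$ and the single child $a_k$.

There are $11m$ vertices. Let $G_*$ also contain all $2m$ shortcuts $d_k^0\to a_k$ and $d_k^1\to a_k$. For $\sigma\in\{0,1\}^m$, obtain $G_\sigma$ from $G_*$ by deleting $d_k^{\sigma_k}\to a_k$ for every $k$. All these graphs have the same ancestor relation. Each $G_\sigma$ has in-degree at most four and out-degree at most six.

**Claim 1.** *If $(Z,Y)$ separates $G_\sigma$ from $G_*$, then $Z\cap\{d_l^0,d_l^1\}=\{d_l^{\sigma_l}\}$ for every $l$.*

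Restore the deleted edges one at a time. At some step, adding $d_k^{\sigma_k}\to a_k$ to an intermediate graph $H\supseteq G_\sigma$ raises the value. Take a witness in $H$. Then $a_k\in R$ and $d_k^{\sigma_k}\in C$, while $d_k^{1-\sigma_k}\notin C$ by exclusion. The funnel rule at $v_k$ gives $c_k\in C$. Since $r_k$ descends from $a_k$, the link to $\{a_k,r_k\}$ gives $r_k\in R$.

Call $l$ *active* if $r_l\in R$ and $c_l\in C$. We show that an active index has active neighbours. Spine vertices after a vertex of $R$ are outside $Q$ by exclusion. The spine vertex immediately before it is outside $Q$ by the funnel rule. These two facts justify each use of the link rule below.

Let $l$ be active. The links to $\{a_l,r_l\}$ and $\{r_l,b_l\}$ give $a_l,b_l\in R$.

- If $l<m$, the funnel rule at $u_l$ gives $c_{l+1}\in C$. The link to $\{b_l,r_{l+1}\}$ then gives $r_{l+1}\in R$.
- If $l>1$, then $b_{l-1}\notin Q$ because $a_l\in R$. The link to $\{b_{l-1},r_l\}$ gives $b_{l-1}\in R$. The funnel rule at $u_{l-1}$ gives $c_{l-1}\in C$, and the link to $\{r_{l-1},b_{l-1}\}$ gives $r_{l-1}\in R$.

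Since $k$ is active, every index is. Fix $l$, and write $d=d_l^{\sigma_l}$ and $d'=d_l^{1-\sigma_l}$. Neither root has a child in $Q$, because $a_l,v_l\notin Q$. Exclusion gives $d'\notin C$, so the funnel rule at $v_l$ gives $d\in C$. A root in $C$ belongs to $Q$ by (3), so $d\in Z$ by the boundary rule.

The vertex $v_l$ has a parent in $C$ and is therefore outside $R$. So $d'$ has exactly one child in $R$, namely $a_l$. The boundary rule gives $d'\notin Q$, and hence $d'\notin Z$.

**Claim 2.** *Some test separates $G_\sigma$ from $G_*$.*

Let $Z$ consist of all links, all $c_k$ and all $d_k^{\sigma_k}$. Let $Y=V\setminus Z$. Then $Q=Z$. We construct a witness in $G_\sigma$ for the edge $d_1^{\sigma_1}\to a_1$.

The child sets of the links form a spanning tree on the spine. So there is a $\lambda$, nonzero exactly on the spine, with $\sum_wA_{wz}\lambda_w=0$ for every link $z$. The spine and all its other parents lie in $Y$, so the first line of (3) holds.

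Starting from $x_{c_1}=1$, choose $x$ nonzero exactly on the $c_k$ and the $d_k^{\sigma_k}$, with $(Ax)_{u_k}=(Ax)_{v_k}=0$ for all $k$. All other children of these roots are links, so the second line of (3) holds. Lemmas 2 and 1(a) prove the claim.

**Conclusion.** By Claim 1, each test separates at most one $G_\sigma$ from $G_*$. The test of Claim 2 therefore separates $G_\sigma$ from every $G_\tau$ with $\tau\ne\sigma$.

Run a deterministic algorithm for at most $q$ tests, answering as $G_*$ would. These answers are correct for all but at most $q$ of the graphs $G_\sigma$. On the remaining graphs the algorithm has one common output, which is equivalent to at most one of them. It thus succeeds on at most $q+1$ of the $2^m$ graphs. Averaging over random seeds gives the bound for randomized algorithms. ∎

### A.5 Proofs of Other Results

**Proposition 1.** The value $\operatorname{TIN}(\{i\},V\setminus\{i\})$ is $|\operatorname{Anc}(i)|$ for a non-leaf and one less for a leaf [3, Lemma 1]. So $n$ tests give all ancestor counts, and sorting by them gives a topological order.

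Process the vertices in this order. On reaching $i$, we know the descendants of all earlier vertices, and hence the set $P$ of proper ancestors of $i$. For a later vertex $j$, Lemma 1(b) shows that $\operatorname{TIN}(\{i\},P\cup\{j\})=|P|+1$ exactly when $j$ descends from $i$. The total is $n+\binom n2\le n^2$ tests. ∎

**Proposition 2.** Write $e=(i\to j)$, $H=G-e$ and $P=\operatorname{pa}_H(j)$. Put
$$Y=P\cup\{j\},\qquad Z=(\{i\}\cup\operatorname{pa}(P))\setminus P.$$
All vertices of $Z$ are proper ancestors of $j$ in $G$. So $Q$ is the same in both graphs and omits $j$.

Take $\lambda=e_j$. Let $x$ agree with $e_i$ on $Q$, and extend it outside $Q$ by $x_v=\sum_uA_{vu}x_u$ in $H$. Since $e$ is not a shortcut, all parents of vertices in $P$ lie in $P\cup(Z\setminus\{i\})$. Induction in topological order gives $x_P=0$, and then $x_j=0$. So $(\lambda,x)$ is a witness. Finally, $|Y|\le\Delta$, and Lemma 1(c) reduces $Z$. ∎

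**Proposition 3.** Let $\kappa_v$ be the third cumulant of $\tilde E_v$. Fix $z\in Z$ and $\omega\in\mathbb R^Y$. Put $\lambda=B^\top\omega$ and $\eta_v=\kappa_vB_{zv}\lambda_v$. For $w\ne z$, no measurement error occurs in both $X_z$ and $X_w$, so
$$\operatorname{cum}(X_z,X_w,\omega^\top X_Y)=(B\eta)_w.$$

These entries all vanish exactly when $B\eta=\theta e_z$ for some scalar $\theta$, that is, when $\eta=\theta(I-A)e_z$. At a child $c$ of $z$, the left side is zero because $B_{zc}=0$, while the right side is $-\theta A_{cz}$. Hence $\theta=0$.

The rows belonging to $z$ therefore annihilate $\omega$ exactly when $\eta=0$, which means that $\lambda$ vanishes on $\operatorname{Anc}(z)$. Intersecting over $z\in Z$ proves the proposition. ∎
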